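\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb,mathtools}
\usepackage{cite}
\usepackage{enumerate}

\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cI}{\mathcal{I}}

\begin{document}

\title{A Pursuit-Evasion Differential Game with Adaptive and Randomized Information Acquisition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper solves the finite-horizon linear-quadratic-Gaussian pursuit-evasion game of Huang and Zhu, in which an observation has a price and discloses the state to both players. We allow observation times and controls to be adaptive and privately randomized. Assuming that the two prices are positive and that the Riccati equation of the perfect-information game is solvable on the horizon, we prove that the game has an exact saddle point, and we characterize its value by a scalar recursion. The pursuer uses the certainty-equivalent control and draws its observation times at random. After each observation, the evader either schedules an observation of its own or stays concealed and adds a private Gaussian maneuver, possibly zero, to its control. When the pursuer is at least as maneuverable as the evader, we determine exactly when the deterministic solution of Huang and Zhu gives the value, and for a stationary Riccati solution we find the long-run value per unit time. In a noise-free scalar family, a fixed delay followed by an exponential waiting time is optimal in the long run. Over this family, it improves on every nonrandomized strategy by an unbounded factor.
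\end{abstract}

\section{Introduction}

Pursuit-evasion (PE) games go back to Isaacs \cite{isaacs}, and their linear-quadratic form to Ho, Bryson and Baron \cite{ho}. If both players see the state at all times, one Riccati equation gives a saddle point in linear feedback strategies \cite{basarbernhard}. If measurements must be bought, the information pattern becomes part of the strategies. Games of this kind were considered by Olsder \cite{olsder} and by Maity, Baras and Raghavan \cite{maitybaras,maityraghavan}.

Huang and Zhu \cite{huangzhu} introduced the Pursuit-Evasion Exposure-Concealment (PEEC) game, where either player may pay for an observation and the result is seen by both. Their main theorem asserts that, for every prescribed schedule of observations, the two certainty-equivalent controls form a saddle point. They assume that the pursuer is at least as maneuverable as the evader, and they then optimize over deterministic schedules. The same two-step method is applied to asset defense in \cite{huangchenzhu}.

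This method does not settle the game in which a player may change its observations and its control together. In fact, the theorem of \cite{huangzhu} needs an additional hypothesis. During a long gap between observations the evader can leave its predicted path unnoticed, and its gain can be unbounded. The obstruction is known from sampled-data $H^\infty$ control \cite{basar91,basarbernhard}. Maity \cite{maity23} studied it in a noise-free PE game with a fully informed evader and found the deterministic schedule that avoids it with the fewest observations. He also pointed out that an evader who does not know the next observation time faces a dilemma over whether to deviate.

Aggarwal, Ba\c{s}ar and Maity \cite{aggarwal} derived a randomized sensing policy under a budget, as a best response to an opponent whose feedback law is held fixed. They list saddle points under sensing budgets as an open question. Antunes and Hespanha \cite{antunes} showed in discrete time that evenly spaced sampling is $h_2$- and $h_\infty$-optimal among periodic schedules with a given integer average interval. Our work differs from these in three respects. Both players optimize observations and controls jointly. Future observation times may be random and hidden from the opponent. Finally, the main theorem does not compare the maneuverability of the players. To our knowledge, no saddle point of the PEEC game was known in this generality.

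Our contributions are the following.
\begin{enumerate}
\item For positive observation prices and a solvable Riccati equation, we construct an exact saddle point among adaptive and randomized strategies with finite expected energy and finite expected number of observations (Theorem~\ref{thm:main}). The value is given by the unique continuous solution of a scalar recursion.
\item If the pursuer is at least as maneuverable as the evader, we show that the evader need never observe. In this case we give a necessary and sufficient condition for the optimal cost in \cite{huangzhu} to be the value (Proposition~\ref{prop:dominant}). If the Riccati solution is also stationary, we obtain the long-run value per unit time (Proposition~\ref{prop:ergodic}).
\item We solve the long-run problem in closed form for a noise-free scalar family (Proposition~\ref{prop:example}). On long horizons both players must randomize, and the pursuer's gain from doing so is an unbounded factor over the family.
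\end{enumerate}

The proof builds on standard tools: completion of squares as in \cite{huangzhu,maitybaras}, the quadratic form for the evader's deviations from \cite{basar91,maity23}, a recursion of Shapley's type \cite{shapley}, and a minimax theorem for randomized times (compare \cite{deangelis} for Dynkin games). The main step is to treat the prevention of unbounded gains as an operator inequality on the law of the next observation time. We then show that a multiplier for this inequality can be played by the evader.

\subsection{Notation}
A prime denotes transposition of a vector or matrix, $|x|_M^2=x'Mx$, $a\wedge b=\min(a,b)$ and $a^+=\max(a,0)$. A law is a Borel probability measure, and $\delta_\theta$ is the point mass at $\theta$. Laws carry the weak topology. A law written as an argument is integrated out, as in $h(\mu,\sigma)=\int h(\tau,\sigma)\mu(d\tau)$. We put $\cH=L^2([0,T];\mathbb{R}^{m_e})$, with norm $\|\cdot\|$, and $\cH_s$ is the subspace of functions vanishing on $[0,s)$. The set $\cX_s$ consists of the covariance operators on $\cH_s$. These are the operators $X=\sum_i z_i\otimes z_i$ with $z_i\in\cH_s$ and $\Tr X=\sum_i\|z_i\|^2<\infty$.

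\section{Formulation}

As in \cite{huangzhu}, the state $x(t)\in\mathbb{R}^n$ obeys
\begin{equation}\label{eq:dyn}
dx=(Ax+B_pu_p-B_eu_e)\,dt+C\,dw,\qquad x(0)=x_0,
\end{equation}
where $w$ is a standard Wiener process, $u_p(t)\in\mathbb{R}^{m_p}$ and $u_e(t)\in\mathbb{R}^{m_e}$. The pursuer minimizes, and the evader maximizes,
\begin{equation}\label{eq:cost}
J=\E\Big[O_pN_p-O_eN_e+|x(T)|^2_{Q_T}+\int_0^T\big(|x|_Q^2+|u_p|^2_{R_p}-|u_e|^2_{R_e}\big)dt\Big].
\end{equation}
Here $N_p,N_e$ count the observations bought by the two players and $O_p,O_e$ are their prices. The matrices are constant, with $Q,Q_T\ge0$ and $R_p,R_e>0$. All these data and $x_0$ are known to both players.

Play proceeds in stages. Stage $k$ starts at time $t_k$, with $t_0=0$. The public history $\cI_k$ lists the times $t_j$ and states $x(t_j)$ for $j\le k$, and who made each observation. The players have private seeds $\xi_p$ and $\xi_e$. Each seed is a sequence of independent uniform variables, and $\xi_p,\xi_e,w$ are independent. Strategies $\gamma_p$ and $\gamma_e$ are sequences of Borel maps
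\[
(\xi_p,\cI_k)\mapsto(\tau_k,u_{p,k}),\qquad (\xi_e,\cI_k)\mapsto(\sigma_k,u_{e,k}).
\]
The times $\tau_k,\sigma_k\in(t_k,T]$ are the planned observations, where $T$ means that none is planned. The functions $u_{p,k},u_{e,k}$ are square integrable on $[0,T]$. They are applied on $[t_k,t_{k+1})$, where $t_{k+1}=\tau_k\wedge\sigma_k$. If $t_{k+1}=T$, the game ends. Otherwise both players learn $x(t_{k+1})$, and each player who planned that time pays for it.

A pair of strategies is \emph{admissible} if
\begin{equation}\label{eq:adm}
\E\Big[N_i+\int_0^T|u_i|^2dt\Big]<\infty
\end{equation}
for $i=p$ and $i=e$. The cost $J(\gamma_p,\gamma_e)$ is then finite. Put $S_i=B_iR_i^{-1}B_i'$. The following assumption is in force throughout.

\begin{assumption}\label{ass}
The prices $O_p,O_e$ are positive, and the Riccati equation
\begin{equation}\label{eq:ric}
-\dot K=Q+KA+A'K-K(S_p-S_e)K,\qquad K(T)=Q_T,
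\end{equation}
has a solution on $[0,T]$.
\end{assumption}

\begin{remark}
Within a stage a player learns only that no observation has yet occurred, so nothing is lost by describing its behavior as a plan. The deterministic schedules of \cite{huangzhu}, with sampled-data controls of finite expected energy, are special cases.
\end{remark}

\begin{remark}
The maneuverability condition $S_p\ge S_e$ of \cite{huangzhu} makes \eqref{eq:ric} a regulator Riccati equation and so implies its solvability. The condition fails if $x$ stacks the states of two separately actuated players, since $S_p-S_e$ is then indefinite. Theorem~\ref{thm:main} covers such models whenever \eqref{eq:ric} is solvable.
\end{remark}

\section{Characterization of Nash Strategies}

We first split the cost into stages and state the saddle-point theorem. We then examine the observation strategies when $S_p\ge S_e$, and finally let the horizon grow. All proofs are in the Appendix.

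\subsection{The Nash Control Strategies}

Let $L_i(t)=R_i^{-1}B_i'K(t)$. In stage $k$, the public estimate $\hat x$ solves
\begin{equation}\label{eq:est}
\dot{\hat x}=\big(A-(S_p-S_e)K\big)\hat x,\qquad \hat x(t_k)=x(t_k).
\end{equation}
The \emph{certainty-equivalent} controls are $u_i=-L_i\hat x$. The deviations of the plans from them are $d_{i,k}=u_{i,k}+L_i\hat x$ on $[t_k,T]$. Following \cite{huangzhu}, let
\[
\Sigma(t)=\int_0^te^{Ar}CC'e^{A'r}dr,\qquad \varphi=K(S_p-S_e)K,
\]
and define
\[
g(s,\theta)=\int_s^\theta\Tr[\Sigma(t-s)\varphi(t)]\,dt,\qquad
V_0=|x_0|^2_{K(0)}+\int_0^T\Tr(KCC')\,dt .
\]
We set $g(s,\theta)=0$ for $\theta<s$, so that $g$ is Lipschitz on $[0,T]^2$. The effect of deviations on $[s,\theta]$ is measured by
\[
\Phi_{s,\theta}(d_p,d_e)=|y(\theta)|^2_{K(\theta)}+\int_s^\theta\big(|y|_Q^2+|d_p|^2_{R_p}-|d_e|^2_{R_e}\big)dt,
\]
where $\dot y=Ay+B_pd_p-B_ed_e$ and $y(s)=0$.

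It is convenient to reparametrize the evader's deviation. For $z\in\cH$, let $\dot y_z=(A+S_eK)y_z-B_eR_e^{-1/2}z$ with $y_z(0)=0$, and put
\[
Dz=R_e^{-1/2}z-L_ey_z,\qquad Gz=R_p^{1/2}L_py_z,\qquad
q_z(\theta)=\int_0^\theta\big(|Gz|^2-|z|^2\big)dt .
\]
If $\Psi$ is a fundamental matrix of $A+S_eK$, then
\begin{equation}\label{eq:kernel}
(Gz)(r)=\int_0^r\Gamma(r,t)z(t)\,dt,\qquad
\Gamma(r,t)=-R_p^{1/2}L_p(r)\Psi(r)\Psi(t)^{-1}B_eR_e^{-1/2}.
\end{equation}
Since \eqref{eq:ric} is a polynomial differential equation, $K$, $\Psi$ and $\Gamma$ are real analytic. We fix $\kappa>0$ that bounds the operator norm of $\Gamma$ on $[0,T]^2$.

\begin{lemma}\label{lem:split}
For every admissible pair,
\begin{equation}\label{eq:split}
J=V_0+\E\Big[O_pN_p-O_eN_e+\sum_{k:\,t_k<T}\big(g(t_k,t_{k+1})+\Phi_k\big)\Big],
\end{equation}
where $\Phi_k=\Phi_{t_k,t_{k+1}}(d_{p,k},d_{e,k})$ and $\E\sum_k|\Phi_k|<\infty$. The operator $D$ is a bounded bijection of each $\cH_s$, and
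\begin{equation}\label{eq:signs}
\Phi_{s,\theta}(d_p,0)\ge\int_s^\theta|d_p|^2_{R_p}dt,\qquad
\Phi_{s,\theta}(0,Dz)=q_z(\theta)\quad(z\in\cH_s).
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:split}.
\end{proof}

Call $[s,\theta]$ \emph{safe} if $q_z(\theta)\le0$ for all $z\in\cH_s$. By \eqref{eq:kernel}, every interval of length at most $1/\kappa$ is safe. The next statement supplies the hypothesis missing from \cite[Theorem~1]{huangzhu}. It is the operator form, with noise added, of the conjugate-point criterion in \cite{basar91} and \cite[Theorem~1]{maity23}, and we do not claim it as new.

\begin{corollary}\label{cor:fixed}
Let a finite schedule of observations be prescribed. If all its gaps $[t_k,t_{k+1}]$ are safe, the certainty-equivalent controls form a saddle point. Otherwise, for every $M$ the evader has a randomized control strategy with $J\ge M$ against every admissible reply.
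\end{corollary}
\begin{proof}
See Appendix~\ref{app:split}.
\end{proof}

A pursuer who randomizes need not keep every gap safe. It is enough that no deviation pays on average. We call a law $\mu$ on $[s,T]$ \emph{deterrent from $s$} if
\begin{equation}\label{eq:det}
\int q_z\,d\mu=\int_s^T\mu((t,T])\big(|Gz|^2-|z|^2\big)dt\le0\qquad\text{for all }z\in\cH_s .
\end{equation}
These laws form a compact convex set $\cD_s$. Since $G$ is causal, $q_z(\tau\wedge\sigma)\le q_{z\one_{[0,\sigma]}}(\tau)$. Hence
\begin{equation}\label{eq:stop}
\int q_z(\tau\wedge\sigma)\,\mu(d\tau)\le0\qquad(\mu\in\cD_s,\ z\in\cH_s,\ \sigma\in[s,T]).
\end{equation}
In particular, subintervals of safe intervals are safe.

For a continuation cost $f$, define the stage payoff
\[
h_s^f(\tau,\sigma)=g(s,\tau\wedge\sigma)+f(\tau\wedge\sigma)+O_p\one\{\tau\le\sigma,\ \tau<T\}-O_e\one\{\sigma\le\tau,\ \sigma<T\}.
\]

\begin{theorem}\label{thm:main}
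Let Assumption~\ref{ass} hold.
\begin{enumerate}[(i)]
\item The equation
\begin{equation}\label{eq:shapley}
c(s)=\min_{\mu\in\cD_s}\ \sup_{\sigma\in[s,T]}h_s^c(\mu,\sigma)\quad(0\le s\le T),\qquad c(T)=0,
\end{equation}
has exactly one continuous solution, and this solution is Lipschitz.

\item The PEEC game has the value $V=V_0+c(0)$ and an admissible saddle point $(\gamma_p^*,\gamma_e^*)$. More precisely,
\begin{equation}\label{eq:saddle}
J(\gamma_p^*,\gamma_e)\le V,\qquad
J(\gamma_p,\gamma_e^*)\ge V+\E\int_0^T|u_p+L_p\hat x|^2_{R_p}dt
\end{equation}
whenever the deviating player satisfies its own condition \eqref{eq:adm}. Such pairs are always admissible.

\item The saddle point can be taken in the following form. In a stage that starts at $t_k=s$, the pursuer draws $\tau_k$ from a law $\mu_s\in\cD_s$ and the evader draws $\sigma_k$ from a law $\nu_s$. The controls are
\begin{equation}\label{eq:controls}
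u_p^*=-L_p\hat x,\qquad
u_e^*=\begin{cases}-L_e\hat x,&\sigma_k<T,\\ -L_e\hat x+Dz_k,&\sigma_k=T,\end{cases}
\end{equation}
where $z_k$ is a centered Gaussian element of $\cH_s$ with covariance $X_s/\nu_s(\{T\})$. All draws are private and made afresh in each stage. The family $(\mu_s,\nu_s,X_s)$ is Borel in $s$ and independent of $x_0$. It satisfies $X_s\in\cX_s$ and $\sup_s\Tr X_s<\infty$, with $X_s=0$ if $\nu_s(\{T\})=0$. For some $\Delta>0$ and all $s<T$, both laws are carried by $[(s+\Delta)\wedge T,T]$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{remark}
The laws of the observation times do not depend on the observed states, although both players are free to use those states. By \eqref{eq:saddle}, every best response to $\gamma_e^*$ uses the certainty-equivalent control. For the evader, $X_s$ is a multiplier of the constraint \eqref{eq:det}. The maneuver earns nothing on average against $\mu_s$. Its purpose is to make a change of observation time unprofitable for the pursuer. Within the PEEC model, this resolves the dilemma described in \cite[Section~IV-C]{maity23}.
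\end{remark}

\subsection{The Nash Observation Strategies}

For $S_p\ge S_e$, the solution proposed in \cite{huangzhu} has cost $V_0+c_0(0)$, where
\begin{equation}\label{eq:c0}
c_0(s)=\min\Big\{O_pN+\sum_{k=0}^Ng(t_k,t_{k+1}):\ N\ge0,\ s=t_0<\dots<t_{N+1}=T\Big\}
\end{equation}
and $c_0(T)=0$. The minimum exists by compactness, since $g\ge0$ and $O_p>0$ bound the relevant $N$, and repeated times can be deleted.

\begin{proposition}\label{prop:dominant}
Suppose that $S_p\ge S_e$.
\begin{enumerate}[(i)]
\item One can take $\nu_s=\delta_T$ in Theorem~\ref{thm:main}, so that the evader never observes, and
\begin{equation}\label{eq:oneplayer}
c(s)=\min_{\mu\in\cD_s}\int\big[g(s,\tau)+O_p\one\{\tau<T\}+c(\tau)\big]\mu(d\tau).
\end{equation}
The resulting pair is a saddle point for every $O_e\ge0$.
\item We have $V\ge V_0+c_0(0)$. Equality holds if and only if some schedule attaining $c_0(0)$ has only safe gaps. Such a schedule for the pursuer, no observations by the evader, and the certainty-equivalent controls then form a saddle point of the full game.
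\item If $\Tr(CC'\varphi(t))$ is not identically zero, equality holds in (ii) for all sufficiently small $O_p>0$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:dominant}.
\end{proof}

Thus the deterministic solution withstands all adaptive and randomized deviations when its gaps are safe. If no minimizing schedule is safe, its cost is strictly below the value.

\subsection{Asymptotic Properties}

Let $S_p\ge S_e$, and let $Q_T=\tilde K\ge0$ solve
\begin{equation}\label{eq:are}
Q+\tilde KA+A'\tilde K-\tilde K(S_p-S_e)\tilde K=0 .
\end{equation}
Then $K\equiv\tilde K$, the operator $G$ is a convolution, and $g(s,\theta)=\tilde g(\theta-s)$ for a nondecreasing function $\tilde g\ge0$. Let $\cD_\infty$ be the set of laws $\mu$ on $(0,\infty)$ with finite mean such that $\int q_z\,d\mu\le0$ for every compactly supported $z\in L^2([0,\infty);\mathbb{R}^{m_e})$.

\begin{proposition}\label{prop:ergodic}
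If $S_p\ge S_e$ and $Q_T=\tilde K$ solves \eqref{eq:are}, then $V/T\to\Tr(\tilde KCC')+\rho$ as $T\to\infty$, where
\begin{equation}\label{eq:rho}
\rho=\inf_{\mu\in\cD_\infty}\frac{O_p+\int\tilde g\,d\mu}{\int\tau\,\mu(d\tau)} .
\end{equation}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:ergodic}.
\end{proof}

The periodic solution in \cite{huangzhu} minimizes the same ratio over all point masses, deterrent or not. The next section shows that both the constraint and the randomization can change the answer.

\section{An Explicit Example}

Let $0<\alpha<2$ and $\omega=\sqrt{4-\alpha^2}$. Consider the scalar game with
\begin{equation}\label{eq:example}
A=-(1+\alpha),\quad B_p=B_e=R_e=Q_T=1,\quad R_p=\tfrac14,\quad Q=5+2\alpha,\quad C=0 .
\end{equation}
Here $S_p=4>S_e=1$, $K\equiv1$, $g=0$ and $V_0=x_0^2$. Put
\[
\ell_0=\frac{\pi}{2\omega},\qquad \ell_d=\ell_0+\frac1\omega\arctan\frac\alpha\omega,\qquad \ell_r=\ell_0+\frac{\alpha}{\omega^2}.
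\]
Call a strategy \emph{pure} if it ignores its seed and makes finitely many observations in every play.

\begin{proposition}\label{prop:example}
The following hold for the game \eqref{eq:example}.
\begin{enumerate}[(i)]
\item An interval is safe if and only if its length is at most $\ell_d$.
\item The infimum in \eqref{eq:rho} is $O_p/\ell_r$. It is attained by the law of $\ell_0$ plus an exponential variable with mean $\alpha/\omega^2$. Hence $V/T\to O_p/\ell_r$.
\item Every pure pursuer strategy has $\sup_{\gamma_e}J\ge x_0^2+O_p(T/\ell_d-1)$. Every pure evader strategy has $\inf_{\gamma_p}J\le x_0^2$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:example}.
\end{proof}

In this game \eqref{eq:c0} recommends no observation at all. For $T>\ell_d$ that schedule is unsafe, so by Corollary~\ref{cor:fixed} it is a counterexample to \cite[Theorem~1]{huangzhu} as stated. Since $\ell_r>\ell_d$, neither player has an optimal pure strategy when $T$ is large.

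For $\alpha=\sqrt3$ we have $\ell_d\approx2.62$ and $\ell_r\approx3.30$. For $\alpha=1.99$ we have $\ell_d\approx15.2$ and $\ell_r\approx57.7$. In general $\ell_r/\ell_d\ge\alpha/(\pi\omega)$, which tends to infinity as $\alpha\uparrow2$.

Periodic observation remains suboptimal under weak noise. For $C\neq0$ we have $\varphi=3$ and $\Sigma\le C^2/(2+2\alpha)$, so $\rho\le O_p/\ell_r+3C^2/(2+2\alpha)$. The ratio in \eqref{eq:rho} is at least $O_p/\ell_d$ for every safe period.

\section{Conclusions}

With positive prices, the PEEC game has an exact saddle point whenever the perfect-information Riccati equation is solvable on the horizon. The pursuer keeps the certainty-equivalent control and chooses a deterrent law for its next observation. The evader mixes between exposure and concealed maneuvering. The argument relies on each observation being exact and public, since this restarts the game from a commonly known state. It does not cover private or noisy observations, or the budget-constrained games of \cite{aggarwal}. A numerical scheme for \eqref{eq:shapley} with error bounds is also left open.

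\appendices

\section{Proofs of Lemma~\ref{lem:split} and Corollary~\ref{cor:fixed}}\label{app:split}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
Let $\mathcal{F}_t$ be generated by both seeds and by $w$ up to time $t$. By induction, each $t_k$ is a stopping time, and $t_{k+1}$ and the plans of stage $k$ are $\mathcal{F}_{t_k}$-measurable. Admissibility gives $\E\sup_t|x(t)|^2<\infty$. It\^o's formula for $x'Kx$ and \eqref{eq:ric} then yield, as in \cite[Lemma~1]{huangzhu},
\begin{equation}\label{eq:squares}
J=V_0+\E\Big[O_pN_p-O_eN_e+\int_0^T\big(|u_p+L_px|^2_{R_p}-|u_e+L_ex|^2_{R_e}\big)dt\Big].
\end{equation}
The same computation for $y'Ky$ gives
\begin{equation}\label{eq:phisq}
\Phi_{s,\theta}(d_p,d_e)=\int_s^\theta\big(|d_p+L_py|^2_{R_p}-|d_e+L_ey|^2_{R_e}\big)dt .
\end{equation}
In stage $k$ we have $x=\hat x+y+\eta$, where $\eta(t)=\int_{t_k}^te^{A(t-r)}C\,dw(r)$. Given $\mathcal{F}_{t_k}$, the vector $\eta(t)$ is centered with covariance $\Sigma(t-t_k)$. So the part of the integral in \eqref{eq:squares} over stage $k$ has conditional expectation $\Phi_k+g(t_k,t_{k+1})$. The integrand in \eqref{eq:squares} is absolutely integrable, and $\sum_k|g(t_k,t_{k+1})|$ is bounded. Summing over $k$ proves \eqref{eq:split} and $\E\sum_k|\Phi_k|<\infty$.

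Equation \eqref{eq:ric} can be written as
\[
-\dot K=(A-S_pK)'K+K(A-S_pK)+Q+K(S_p+S_e)K .
\]
Variation of constants shows that $K\ge0$, which gives the first part of \eqref{eq:signs}. Next, $\dot y_z=Ay_z-B_eDz$. Hence $D$ has the inverse $d\mapsto R_e^{1/2}(d+L_ey)$ on $\cH_s$, where $\dot y=Ay-B_ed$ and $y(0)=0$. The second part of \eqref{eq:signs} follows from \eqref{eq:phisq}.
\end{proof}

Since $\Phi_{s,\theta}$ is a quadratic form, \eqref{eq:signs} implies
\begin{equation}\label{eq:sym}
\tfrac12\Phi_{s,\theta}(d_p,Dz)+\tfrac12\Phi_{s,\theta}(d_p,-Dz)\ge\int_s^\theta|d_p|_{R_p}^2dt+q_z(\theta)\qquad(z\in\cH_s).
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:fixed}]
Only the terms $\Phi_k$ in \eqref{eq:split} depend on the controls, and they vanish for the certainty-equivalent pair. By \eqref{eq:signs}, they are nonnegative if only the pursuer deviates. On safe gaps they are nonpositive if only the evader deviates. Now suppose that $q_z(t_{k+1})>0$ for some $z\in\cH_{t_k}$. Let the evader deviate only in stage $k$, by $\pm bDz$ with a fair private sign. Then $\E\sum_j\Phi_j\ge b^2q_z(t_{k+1})$ by \eqref{eq:sym}, and $b$ is arbitrary.
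\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We use two published results.
\begin{itemize}
\item \emph{Minimax} \cite{fan}. Let $\mathcal{A}$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal{B}$ be convex. If a real function on $\mathcal{A}\times\mathcal{B}$ is convex and lower semicontinuous in the first variable and concave in the second, then $\min_{\mathcal{A}}\sup_{\mathcal{B}}=\sup_{\mathcal{B}}\min_{\mathcal{A}}$.
\item \emph{Selection} (Arsenin--Kunugui, \cite[Theorem~18.18]{kechris}). A Borel subset of a product of two Polish spaces whose sections over the first factor are nonempty and $\sigma$-compact contains the graph of a Borel function.
\end{itemize}

For $X=\sum_iz_i\otimes z_i\in\cX_s$, define the continuous function
\[
m_X(\theta)=\sum_iq_{z_i}(\theta)=\Tr(XG^*P_\theta G)-\Tr(XP_\theta),
\]
where $P_\theta$ is multiplication by $\one_{[0,\theta]}$. It equals $\E q_z(\theta)$ for a centered $z$ with covariance $X$. Also, $\int m_X\,d\mu\le0$ for all $\mu\in\cD_s$. To \emph{cut $X$ to an interval $I$} is to replace each $z_i$ by $z_i\one_I$.

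We give trace-class operators their weak-$*$ topology as the dual of the compact operators. Each set $\{X\in\cX_s:\Tr X\le M\}$ is then compact and metrizable. The map $X\mapsto m_X(\theta)$ is upper semicontinuous. Indeed, $G$ is compact, and $\Tr(XP_\theta)$ is a supremum of traces against finite-rank projections.

\subsection{An auxiliary game}

Put $\lambda=5\kappa$. Fix $0\le s\le a\le T$ with $a-s\le1/\lambda$, and a continuous $f$ on $[a,T]$. Write $h=h_s^f$ on $[a,T]^2$ and $F=g(s,\cdot)+f$. Let $h^-$ and $h^+$ agree with $h$, except that at ties $\tau=\sigma<T$ they equal $F(\tau)-O_e$ and $F(\tau)+O_p$, respectively. Then $h^-\le h\le h^+$. The function $h^-$ is lower semicontinuous in $\tau$, and $h^+$ is upper semicontinuous in $\sigma$. Moreover,
\begin{equation}\label{eq:ties}
h^+(\tau,\sigma)=\lim_{r\downarrow\sigma}h^-(\tau,r)\quad(\sigma<T),\qquad
h^-(\tau,\sigma)=\lim_{r\downarrow\tau}h^+(r,\sigma)\quad(\tau<T).
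\end{equation}
By bounded convergence, neither $\sup_\sigma h(\mu,\sigma)$ nor $\inf_\tau[h(\tau,\nu)+m_X(\tau)]$ changes if $h$ is replaced by $h^-$ or $h^+$. If $a<T$, they also do not change when the point $a$ is omitted from the supremum or infimum. Define
\[
v(s;a,f)=\inf\Big\{\sup_{\sigma\in[a,T]}h(\mu,\sigma):\ \mu\in\cD_s,\ \mu([a,T])=1\Big\}.
\]
A \emph{solution for $(s,a,f)$} consists of laws $\mu,\nu$ on $[a,T]$, with $\mu\in\cD_s$, and an operator $X\in\cX_s$ such that, for some number $v$,
\begin{equation}\label{eq:sol}
h(\mu,\sigma)\le v\le h(\tau,\nu)+m_X(\tau)\qquad\text{for all }\tau,\sigma\in[a,T].
\end{equation}
Integrating the right inequality against any competing deterrent law gives $v\le v(s;a,f)$. The left inequality then shows that $v=v(s;a,f)$ and that $\mu$ attains the infimum. We also have
\[
v\le h^-(\mu,\nu)+\int m_X\,d\mu\le h^+(\mu,\nu)\le v .
\]
So every solution has the following properties:
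\begin{enumerate}[(a)]
\item $\int m_X\,d\mu=0$;
\item $\mu$ and $\nu$ have no common atom before $T$;
\item the left inequality in \eqref{eq:sol} is an equality for $\nu$-almost every $\sigma$, and the right one for $\mu$-almost every $\tau$.
\end{enumerate}

\begin{claim}\label{cl:aux}
A solution for $(s,a,f)$ exists. There is a constant $C_1>0$, independent of $(s,a,f)$, such that every solution satisfies $\Tr X\le C_1(1+\|f\|_\infty)$ and
\begin{equation}\label{eq:cut}
|g(s,\theta)-g(r,\theta)|+|m_X(\theta)-m_{X^r}(\theta)|\le C_1(1+\|f\|_\infty)(r-s)
\end{equation}
for $s\le r\le\min\supp\mu$ and $\theta\in[r,T]$. Here $X^r$ is $X$ cut to $[r,T]$. Existence also holds in the variant where $\sigma$ is restricted to the value $T$ and $\nu=\delta_T$.
\end{claim}

\begin{proof}
Let $\mu^\circ$ be the law on $[a,T]$ with $\mu^\circ((t,T])=p^\circ(t):=e^{-\lambda(t-a)^+}$ for $t<T$. For $s\le t\le r<T$ we have $p^\circ(r)/p^\circ(t)\le e^{1-\lambda(r-t)}$. Young's convolution inequality gives, for $z\in\cH_s$,
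\[
\|\sqrt{p^\circ}\,Gz\|^2\le\frac{4e\kappa^2}{\lambda^2}\|\sqrt{p^\circ}\,z\|^2\le\frac12\|\sqrt{p^\circ}\,z\|^2 .
\]
Thus $\mu^\circ\in\cD_s$ and $\int m_X\,d\mu^\circ\le-\frac12e^{-\lambda T}\Tr X$. Let $v=v(s;a,f)$ and $\bar h=\max|g|+\|f\|_\infty+O_p+O_e$, so that $|h^\pm|\le\bar h$ and $|v|\le\bar h$. Integration against $\mu^\circ$ shows that
\begin{equation}\label{eq:trace}
\inf_\tau[h^-(\tau,\nu)+m_X(\tau)]\ge v-1\quad\Longrightarrow\quad\Tr X\le2e^{\lambda T}(2\bar h+1).
\end{equation}
This proves the trace bound.

Consider $h^-(\mu,\nu)+\int m_X\,d\mu$, where $\mu$ and $\nu$ range over all laws on $[a,T]$ and $X$ ranges over $\cX_s$. This function is affine in $\mu$ and in $(\nu,X)$. It is lower semicontinuous in $\mu$, because $h^-(\cdot,\nu)$ is bounded and, by Fatou's lemma, lower semicontinuous. Its supremum over $(\nu,X)$ equals $\sup_\sigma h(\mu,\sigma)$ if $\mu\in\cD_s$, and $+\infty$ otherwise. The minimax theorem therefore gives a law $\mu$ attaining $v$ and a sequence $(\nu_j,X_j)$ with
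\[
h^-(\tau,\nu_j)+m_{X_j}(\tau)\ge v-1/j\qquad\text{for all }\tau\in[a,T].
\]
By \eqref{eq:trace}, a subsequence converges to some $(\nu,X)$. Upper semicontinuity gives $h^+(\tau,\nu)+m_X(\tau)\ge v$ for every $\tau$. By \eqref{eq:ties}, the triple $(\mu,\nu,X)$ is a solution. The same argument applies with $\nu=\delta_T$ held fixed.

Now let $(\mu,\nu,X)$ be any solution, write $X=\sum_iz_i\otimes z_i$, and let $p(t)=\mu((t,T])$. By (a), each $z_i$ maximizes the nonpositive quadratic form \eqref{eq:det} on $\cH_s$. Hence $pz_i=G^*(p\,Gz_i)$ almost everywhere on $[s,T]$. We have $p=1$ on $[s,r)$, and $|Gz|\le\kappa\sqrt T\|z\|$ pointwise for every $z$. It follows that
\[
|z_i(t)|\le\kappa^2T^{3/2}\|z_i\|\qquad\text{for almost every }t\in[s,r).
\]
Cutting $z_i$ to $[r,T]$ thus changes $Gz_i$ by at most $\kappa^3T^{3/2}(r-s)\|z_i\|$ pointwise. It changes $q_{z_i}(\theta)$ by at most $3\kappa^4T^3(r-s)\|z_i\|^2$. Summing over $i$, and using the trace bound and the Lipschitz property of $g$, proves \eqref{eq:cut}.
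\end{proof}

Taking $\theta=r$ in \eqref{eq:cut} gives
\begin{equation}\label{eq:short}
|g(s,r)|+|m_X(r)|\le C_1(1+\|f\|_\infty)(r-s)\qquad(s\le r\le\min\supp\mu).
\end{equation}

\subsection{Solving the recursion}

\begin{claim}\label{cl:exist}
Equation \eqref{eq:shapley} has a Lipschitz solution.
\end{claim}

\begin{proof}
Put $\Lambda=C_1e^{C_1T}$ and $\Delta_0=\min\{1/\lambda,\ (O_p\wedge O_e)/(2\Lambda)\}$. Suppose that $c$ is defined on $[a,T]$, is $\Lambda$-Lipschitz, solves \eqref{eq:shapley} there, and satisfies
\begin{equation}\label{eq:apriori}
1+|c(t)|\le e^{C_1(T-t)}\qquad(a\le t\le T).
\end{equation}
This holds for $a=T$ with $c(T)=0$. Let $f$ be this function on $[a,T]$, and extend $c$ by
\[
c(s)=v(s;a,f),\qquad (a-\Delta_0)^+\le s\le a .
\]
The two definitions agree at $s=a$.

Take a solution $(\mu,\nu,X)$ for $(s,a,f)$ and let $s\le r\le a$. Then $\mu\in\cD_r$ and $X^r\in\cX_r$. Use $\mu$ to bound $v(r;a,f)$ from above and $(\nu,X^r)$ to bound it from below. By \eqref{eq:cut},
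\[
|c(r)-c(s)|\le C_1e^{C_1(T-a)}(r-s).
\]
So the extension is $\Lambda$-Lipschitz. It also satisfies \eqref{eq:apriori} on the larger interval, since $1+C_1(a-s)\le e^{C_1(a-s)}$.

It remains to allow times in $[s,a)$. For $\tau,\sigma\in[s,a)$, \eqref{eq:short} gives
\begin{align*}
h_s^c(\mu,\sigma)&=g(s,\sigma)+c(\sigma)-O_e\le c(s)+2\Lambda\Delta_0-O_e\le c(s),\\
h_s^c(\tau,\nu)+m_X(\tau)&=g(s,\tau)+c(\tau)+O_p+m_X(\tau)\ge c(s)-2\Lambda\Delta_0+O_p\ge c(s).
\end{align*}
Thus $(\mu,\nu,X)$ is a solution for $(s,s,c)$ with $v=c(s)$, and \eqref{eq:shapley} holds at $s$. Since $\Delta_0$ is fixed, finitely many extensions reach $0$.
\end{proof}

From now on, $c$ is \emph{any} continuous solution of \eqref{eq:shapley}. A \emph{solution at $s$} means a solution for $(s,s,c)$, with $s<T$. It exists by Claim~\ref{cl:aux} and has $v=c(s)$.

\begin{claim}\label{cl:dwell}
There is $\Delta>0$ such that, for every $s<T$ and every solution at $s$, both $\mu$ and $\nu$ are carried by $[(s+\Delta)\wedge T,T]$.
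\end{claim}

\begin{proof}
Let $r=\min(\supp\mu\cup\supp\nu)$ and suppose that $r<T$. By (b), either $r\in\supp\mu$ and $\nu(\{r\})=0$, or $r\in\supp\nu$ and $\mu(\{r\})=0$. In the first case, let $\tau\to r$ through points of equality in (c). This gives $F(r)+O_p+m_X(r)=c(s)$. In the second case, the same argument for $\sigma$ gives $F(r)-O_e=c(s)$. In both cases \eqref{eq:short} yields
\[
O_p\wedge O_e\le|c(r)-c(s)|+C_1(1+\|c\|_\infty)(r-s).
\]
The claim follows from the uniform continuity of $c$.
\end{proof}

\subsection{Turning the multiplier into a strategy}

The term $m_X(\tau)$ is the gain from a maneuver that runs until the pursuer observes. An observation by the evader would interrupt it. The next claim removes this difficulty.

\begin{claim}\label{cl:atom}
For every $s<T$ there is a solution at $s$ with $X=0$ or $\nu(\{T\})>0$.
\end{claim}

\begin{proof}
Start from a solution with $\nu(\{T\})=0$. We keep $\mu$ and modify $(\nu,X)$ while preserving
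\begin{equation}\label{eq:evader}
h^-(\tau,\nu)+m_X(\tau)\ge c(s)\qquad(s\le\tau\le T).
\end{equation}
Let $b=\max\supp\nu$. Choose $\varepsilon>0$ such that $\kappa\varepsilon<1$ and $F$ oscillates by at most $O_e$ on intervals of length $2\varepsilon$. If $b<T$, require also that $b+\varepsilon\le T$.

For $0<\beta<1$, let $\nu^\beta$ be obtained from $\nu$ by moving the fraction $\beta$ of its mass on $[b-\varepsilon,b]$ to $T$. Then $\nu^\beta(\{T\})>0$. If $\sigma\in[b-\varepsilon,b]$, $\sigma<T$ and $\tau\le b+\varepsilon$, then $h^-(\tau,T)\ge h^-(\tau,\sigma)$. Indeed, the two sides agree for $\tau<\sigma$, and for $\tau\ge\sigma$ we have
\[
h^-(\tau,T)\ge F(\tau)\ge F(\sigma)-O_e=h^-(\tau,\sigma).
\]
So $\nu^\beta$ satisfies \eqref{eq:evader} for $\tau\le b+\varepsilon$. This settles the case $b=T$. For larger $\tau$, the left side of \eqref{eq:evader} falls by at most $2\beta\bar h$. When $b<T$, it therefore suffices to modify $X$ so that either $X=0$ or \eqref{eq:evader} holds with a uniform positive margin on $[b+\varepsilon,T]$.

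Let $b<T$. The function $h^-(\cdot,\nu)$ is constant on $[b,T]$. Cut $X$ to $[s,b]$. This leaves $m_X$ unchanged on $[s,b]$ and makes it nondecreasing on $[b,T]$, so \eqref{eq:evader} persists. If now $X=0$, or if $m_X(b+\varepsilon)>m_X(b)$, we are done.

In the remaining case, $X=\sum_iz_i\otimes z_i\ne0$ and every $Gz_i$ vanishes on $[b,b+\varepsilon]$. Let $b_0\in(s,b]$ be the least time after which all $z_i$ vanish almost everywhere. The function $r\mapsto\int_s^{b_0}\Gamma(r,t)z_i(t)\,dt$ is analytic on $[0,T]$ and equals $Gz_i$ on $[b_0,T]$. It therefore vanishes identically. Hence $m_X$ is constant on $[b_0,T]$, and
\[
(Gz_i)(r)=-\int_r^{b_0}\Gamma(r,t)z_i(t)\,dt\qquad(s\le r\le b_0).
\]
Put $r_0=\max(s,b_0-\varepsilon)$. The Cauchy--Schwarz inequality and the minimality of $b_0$ give
\[
m_X(b_0)-m_X(r_0)\le(\kappa^2\varepsilon^2-1)\sum_i\int_{r_0}^{b_0}|z_i|^2dt<0 .
\]
Let $r_1$ maximize $m_X$ on $[r_0,b_0]$, and let $Y$ be $X$ cut to $[s,r_1]$. Then $m_Y=m_X$ on $[s,r_1]$, and $m_Y\ge m_X(r_1)\ge m_X$ on $[r_1,T]$. On $[b_0,T]$ we have $m_Y-m_X\ge m_X(r_1)-m_X(b_0)>0$. So $Y$ gives the required margin.
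\end{proof}

We next select these solutions measurably. Consider the set of all $(s,\mu,\nu,X)$ such that $s<T$ and $(\mu,\nu,X)$ is a solution at $s$. By Claim~\ref{cl:aux}, the triples lie in one compact metrizable space. The set is closed in the product of $[0,T)$ with this space. To see this, take a convergent sequence in the set with $s_j\to s<T$. The limit laws are carried by $[s,T]$, and the limit operator lies in $\cX_s$. Condition \eqref{eq:det} passes to the limit for $z\in\cH_r$ with $r>s$, and extends to $\cH_s$ by density. For $\tau,\sigma>s$, semicontinuity and the uniform convergence of $g(s_j,\cdot)$ give
\[
h^-(\mu,\sigma)\le c(s)\le h^+(\tau,\nu)+m_X(\tau).
\]
By \eqref{eq:ties}, this implies \eqref{eq:sol}.

The condition in Claim~\ref{cl:atom} is the union of the closed conditions $X=0$ and $\nu(\{T\})\ge1/j$ for $j\ge1$. The selection theorem thus gives a Borel family $(\mu_s,\nu_s,X_s)$ of solutions satisfying it. By Claims~\ref{cl:aux} and~\ref{cl:dwell}, the family has all the properties listed in part (iii).

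A centered Gaussian law on $\cH$ depends measurably on its covariance, because its finite-dimensional marginals do. A Borel kernel into a Polish space can be sampled by a jointly Borel function of one uniform variable \cite{kallenberg}. So part (iii) defines strategies $\gamma_p^*,\gamma_e^*$ that use only coordinate $k$ of the seed in stage $k$. We put $z_k=0$ when $\sigma_k<T$.

\subsection{Verification}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Admissibility.} Let one player use its starred strategy. Suppose that the other satisfies \eqref{eq:adm} or also uses a strategy of the form (iii). A starred player observes at most $T/\Delta$ times, so the number of stages has finite mean. If the evader is starred, the total expected energy of its maneuvers is at most
\[
\|D\|^2\,\sup_s\Tr X_s\;\E[1+N_p+N_e]<\infty .
\]
By \eqref{eq:est}, $|\hat x(t)|$ is at most a constant times $\sup_{r\le t}|x(r)|$. Gronwall's inequality applied to \eqref{eq:dyn} now gives $\E\sup_t|x(t)|^2<\infty$. Hence the pair is admissible.

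\emph{Saddle inequalities.} The increments $c(t_{k+1})-c(t_k)$ sum to $-c(0)$. So \eqref{eq:split} becomes the absolutely convergent series
\begin{equation}\label{eq:tele}
J-V_0-c(0)=\sum_{k\ge0}\E\Big[\one\{t_k<T\}\big(\Phi_k+h^c_{t_k}(\tau_k,\sigma_k)-c(t_k)\big)\Big],
\end{equation}
where $t_k=T$ once the game has ended.

Suppose that the pursuer plays $\gamma_p^*$, and condition on $(\xi_e,\cI_k)$. This fixes $s=t_k$, $\sigma_k$, and the $z\in\cH_s$ with $d_{e,k}=Dz$. The time $\tau_k$ has conditional law $\mu_s$, and $d_{p,k}=0$. On $\{t_k<T\}$, the $k$th term therefore has conditional expectation
\[
\int q_z(\tau\wedge\sigma_k)\,\mu_s(d\tau)+h_s^c(\mu_s,\sigma_k)-c(s).
\]
This is nonpositive by \eqref{eq:stop} and \eqref{eq:sol}, which proves the first inequality in \eqref{eq:saddle}.

Suppose that the evader plays $\gamma_e^*$, and condition on $(\xi_p,\cI_k)$. This fixes $s=t_k$, $\tau_k$ and $d_{p,k}$. Given also $\sigma_k$, the law of $z_k$ is symmetric. Moreover, $q_{z_k}(\tau_k\wedge\sigma_k)$ has conditional mean $m_{X_s}(\tau_k)$. This is because $z_k$ vanishes unless $\sigma_k=T$, in which case its covariance is $X_s/\nu_s(\{T\})$; if $\nu_s(\{T\})=0$, both quantities are zero. By \eqref{eq:sym}, the conditional expectation of the $k$th term on $\{t_k<T\}$ is at least
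\[
\E\Big[\int_{t_k}^{t_{k+1}}|d_{p,k}|^2_{R_p}dt\;\Big|\;\xi_p,\cI_k\Big]+m_{X_s}(\tau_k)+h_s^c(\tau_k,\nu_s)-c(s).
\]
The last three terms have a nonnegative sum by \eqref{eq:sol}. Summing over $k$ proves the second inequality in \eqref{eq:saddle}. This establishes (ii) and (iii).

\emph{Uniqueness.} Existence in (i) is Claim~\ref{cl:exist}. Let $c$ and $\tilde c$ be two continuous solutions. In the game started at time $s$ from the state $0$, play the pursuer strategy built from $c$ against the evader strategy built from $\tilde c$. This pair is admissible by the first step. The two inequalities just proved, applied on $[s,T]$, give $\tilde c(s)\le c(s)$. Exchanging the roles gives $c=\tilde c$.
\end{proof}

\section{Proof of Proposition~\ref{prop:dominant}}\label{app:dominant}

\begin{proof}
Since $\varphi\ge0$ and $\Sigma$ is nondecreasing,
\begin{equation}\label{eq:super}
g(s,\tau)\ge g(s,\sigma)+g(\sigma,\tau)\qquad(s\le\sigma\le\tau).
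\end{equation}

(i) Let $\tilde c(s)=\min_{\mu\in\cD_s}h_s^c(\mu,T)$, which is the right side of \eqref{eq:oneplayer}. Then $\tilde c\le c$, and $M=\sup(c-\tilde c)$ is finite. Let $\mu\in\cD_s$ and $\sigma\in[s,T)$. If $\mu((\sigma,T])>0$, the law $\mu$ conditioned on $(\sigma,T]$ lies in $\cD_\sigma$, because $q_z$ vanishes on $[0,\sigma]$ for $z\in\cH_\sigma$. With $h=h_s^c$, \eqref{eq:super} gives
\begin{align}
h(\mu,T)-h^+(\mu,\sigma)&=\int_{(\sigma,T]}\big[g(s,\tau)-g(s,\sigma)+O_p\one\{\tau<T\}+c(\tau)-c(\sigma)+O_e\big]\mu(d\tau)\notag\\
&\ge\mu((\sigma,T])\,\big(\tilde c(\sigma)-c(\sigma)+O_e\big).\label{eq:wait}
\end{align}
Choosing $\mu$ to attain $\tilde c(s)$, we get $c(s)\le\tilde c(s)+(M-O_e)^+$. Thus $M\le(M-O_e)^+$, which forces $M=0$ and proves \eqref{eq:oneplayer}.

The variant in Claim~\ref{cl:aux} now gives $\mu\in\cD_s$ and $X\in\cX_s$ with $h(\mu,T)=c(s)\le h(\tau,T)+m_X(\tau)$ for all $\tau$. These relations and \eqref{eq:oneplayer} do not involve $O_e$. By \eqref{eq:wait}, the triple $(\mu,\delta_T,X)$ satisfies \eqref{eq:sol}, with the same function $c$, for every $O_e\ge0$. Make the Borel selection within the closed set $\nu=\delta_T$. The proofs of admissibility and of \eqref{eq:saddle} then apply for every $O_e\ge0$.

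(ii) Iterate \eqref{eq:oneplayer} along the chain $t_{k+1}\sim\mu_{t_k}$, which reaches $T$ in a bounded number of steps. This expresses $c(s)$ as the expected value of the cost in \eqref{eq:c0} for a random schedule. Hence $c\ge c_0$.

Suppose that $c(s)=c_0(s)$ for some $s<T$. For $\tau>s$,
\begin{equation}\label{eq:chain}
h_s^c(\tau,T)\ge g(s,\tau)+O_p\one\{\tau<T\}+c_0(\tau)\ge c_0(s)=c(s).
\end{equation}
The left side is lower semicontinuous and has $\mu_s$-mean $c(s)$. So equality holds throughout \eqref{eq:chain} on $\supp\mu_s$, and in particular at $r=\min\supp\mu_s$. Thus $c(r)=c_0(r)$, and $r$ is an optimal next time in \eqref{eq:c0}. By \eqref{eq:stop} with $\sigma=r$, the gap $[s,r]$ is safe. If $c(0)=c_0(0)$, repeating this step from $s=0$ produces a minimizing schedule with safe gaps. The process ends by Claim~\ref{cl:dwell}.

Conversely, take such a schedule, and let the pursuer follow it with the certainty-equivalent control. Against any evader, each stage lies in a safe gap, so $\Phi_k\le0$. By \eqref{eq:super}, the evader's observations do not increase $\sum_kg(t_k,t_{k+1})$. Hence $J\le V_0+c_0(0)$ by \eqref{eq:split}. Applied against $\gamma_e^*$, this gives $V=V_0+c_0(0)$. If the evader never observes and uses the certainty-equivalent control, then $\Phi_k\ge0$ and every realized schedule costs at least $c_0(0)$. Hence $J\ge V_0+c_0(0)$, and the pair is a saddle point.

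(iii) The function $\Tr(CC'\varphi)$ is analytic, nonnegative and not identically zero. So every interval $(s,\theta)$ contains a point $r$ where it is positive. At such a point $\Tr[\Sigma(r-s)\varphi(r)]>0$, and therefore
\[
g(s,\theta)-g(s,r)-g(r,\theta)=\int_r^\theta\Tr\big[(\Sigma(t-s)-\Sigma(t-r))\varphi(t)\big]dt>0 .
\]
The maximum of the left side over $r\in[s,\theta]$ is continuous in $(s,\theta)$. It thus has a lower bound $O^*>0$ on the compact set where $\theta-s\ge1/\kappa$. If $O_p<O^*$, a gap of length at least $1/\kappa$ can be split at a profit. So all gaps of a minimizing schedule are shorter than $1/\kappa$, and hence safe.
\end{proof}

\section{Proof of Proposition~\ref{prop:ergodic}}\label{app:ergodic}

\begin{proof}
Since $V_0/T\to\Tr(\tilde KCC')$, we must show that $c(0)/T\to\rho$. Under $\mu_s$, the law of $\tau-s$ belongs to $\cD_\infty$. Iterating \eqref{eq:oneplayer} along the chain $t_{k+1}\sim\mu_{t_k}$ gives
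\[
c(0)+O_p=\E\sum_{k:\,t_k<T}\big[\tilde g(t_{k+1}-t_k)+O_p\big]\ge\rho\,\E\sum_{k:\,t_k<T}(t_{k+1}-t_k)=\rho T .
\]

For the reverse bound, take $\mu\in\cD_\infty$ with $\int\tilde g\,d\mu<\infty$. Such laws exist because short intervals are safe. If $\zeta$ has law $\mu$, then the law of $(s+\zeta)\wedge T$ lies in $\cD_s$, by the truncation used for \eqref{eq:stop}. So \eqref{eq:oneplayer} gives
\[
c(s)\le O_p+\int\tilde g\,d\mu+\E\,c\big((s+\zeta)\wedge T\big)\qquad(s<T).
\]
Let $n_T$ be the number of independent copies of $\zeta$ needed for their sum to reach $T$. Since $c$ is bounded and $c(T)=0$, iteration gives $c(0)\le(O_p+\int\tilde g\,d\mu)\,\E n_T$. The elementary renewal theorem states that $\E n_T/T\to1/\E\zeta$. Taking the infimum over $\mu$ completes the proof.
\end{proof}

\section{Proof of Proposition~\ref{prop:example}}\label{app:example}

\begin{proof}
Write $y=y_z$. Then $z=-(\dot y+\alpha y)$ and $Gz=2y$, so
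\begin{equation}\label{eq:qex}
q_z(\theta)=\int_0^\theta(\omega^2y^2-\dot y^2)\,dt-\alpha y(\theta)^2 .
\end{equation}
Every absolutely continuous $y$ with $y(0)=0$ and square-integrable derivative arises in this way. Since $y(t)^2/t\to0$ as $t\downarrow0$, integration by parts gives, for $0<\theta<\pi/\omega$,
\begin{equation}\label{eq:wirt}
\int_0^\theta(\omega^2y^2-\dot y^2)\,dt=-\omega\cot(\omega\theta)\,y(\theta)^2-\int_0^\theta\big(\dot y-\omega\cot(\omega t)\,y\big)^2dt .
\end{equation}

(i) For $0<\theta<\pi/\omega$ we get $q_z(\theta)\le-(\omega\cot(\omega\theta)+\alpha)y(\theta)^2$, with equality for $y=\sin\omega t$. The factor $\omega\cot(\omega\theta)+\alpha$ is nonnegative exactly when $\theta\le\ell_d$. An interval of length at least $\pi/\omega$ contains an unsafe subinterval, so it is unsafe too.

(ii) Since $\tilde g=0$, we must show that the largest mean in $\cD_\infty$ is $\ell_r$. The stated law $\mu$ has mean $\ell_r$. Its survival function $p$ equals $1$ on $[0,\ell_0]$, and its density is $\omega^2p/\alpha$ on $(\ell_0,\infty)$. When \eqref{eq:qex} is integrated against $\mu$, the terms in $y^2$ on $(\ell_0,\infty)$ cancel. This leaves
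\[
\int q_z\,d\mu=\int_0^{\ell_0}(\omega^2y^2-\dot y^2)\,dt-\int_{\ell_0}^\infty p\,\dot y^2dt\le0,
\]
by \eqref{eq:wirt} with $\theta=\ell_0$. So $\mu\in\cD_\infty$.

Conversely, take $y(t)=\sin(\omega(t\wedge\ell_0))$. For $\theta\ge\ell_0$ we have $q_z(\theta)=\omega^2(\theta-\ell_0)-\alpha=\omega^2(\theta-\ell_r)$. For $\theta\le\ell_0$,
\[
q_z(\theta)=-\frac\omega2\sin\big(2\omega(\ell_0-\theta)\big)-\alpha\sin^2(\omega\theta)\ge\omega^2(\theta-\ell_r).
\]
For any $\mu\in\cD_\infty$, truncating $z$ at a time $R$ as in \eqref{eq:stop} gives $\int(\tau\wedge R)\,\mu(d\tau)\le\ell_r$. Letting $R\to\infty$ shows that the mean of $\mu$ is at most $\ell_r$. The limit of $V/T$ follows from Proposition~\ref{prop:ergodic}.

(iii) Play a pure pursuer strategy against the evader who never observes and uses the certainty-equivalent control. The play is deterministic. If all its gaps are safe, then $N_p\ge T/\ell_d-1$, and \eqref{eq:split} and \eqref{eq:signs} give the bound. Otherwise $q_z(t_{k+1})>0$ for some $k$ and some $z\in\cH_{t_k}$. Let the evader add $bDz$ in stage $k$ only. The history up to $t_k$ is unchanged, and so is the pursuer's plan for that stage. Thus $\Phi_k$ is a quadratic polynomial in $b$ with positive leading coefficient. All other terms in \eqref{eq:split} are nonnegative, so $J\to\infty$ as $b\to\infty$.

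Against a pure evader strategy, the pursuer can compute the evader's plan in each stage from the public history. Since $C=0$, it can then apply $u_p=-L_px$ without ever observing. By \eqref{eq:squares}, this gives $J\le x_0^2$.
\end{proof}

\end{document}
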